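\documentclass[reqno,10pt]{amsart}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title[Monotonicity of jumps in one-dimensional TV denoising]
{Monotonicity of jumps in one-dimensional TV denoising by counting endpoints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{26A45, 49Q20, 94A12}
\keywords{total variation, denoising, jump set, jump amplitude, level sets}

\begin{document}

\begin{abstract}
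We give a short proof of a theorem of Cristoferi, Ferreira, Fonseca, and Iglesias: in one-dimensional total variation denoising, the solution jumps only where the input does, and raising the regularization parameter neither creates nor enlarges a jump. The proof moves a single interval from a level set of one solution to the corresponding level set of another, and counts the endpoints gained and lost. It uses neither the taut string problem nor the total variation flow, and relies only on textbook properties of functions of bounded variation.
\end{abstract}

\maketitle

\section{Introduction}

Total variation (TV) denoising, introduced by Rudin, Osher, and Fatemi \cite{ROF}, removes oscillations from a signal while allowing the result to be discontinuous. The discontinuities are read as the edges of the signal, so one wants to know where they can occur and how they respond to the strength of the regularization.

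The first question has been studied in every dimension. Caselles, Chambolle, and Novaga \cite{CCN} showed that, for bounded inputs of bounded variation, the model creates no new jumps. Chambolle and {\L}asica \cite{CL} treat more general regularizers and, with a relaxed notion of jump set, rougher inputs. For the second question, dimension one is special. There, neighboring values that have merged never separate as the regularization increases; see \cite{FHHT} for discrete signals and \cite{Cri} for piecewise constant ones. This note concerns general inputs on an interval.

\begin{problem}[ROF]\label{prob:rof}
Given $f\in L^2(0,1)$ and $\alpha>0$, find the minimizer $u_\alpha\in BV(0,1)$ of
\[
\mathcal I_\alpha[u]:=\frac12\|u-f\|_{L^2(0,1)}^2+\alpha\, TV(u).
\]
\end{problem}

The minimizer exists by the direct method and is unique by strict convexity. For $g\in L^1(0,1)$ and $x\in(0,1)$, we write
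\begin{equation}\label{eq:limits}
g^-(x):=\lim_{y\uparrow x}\frac1{x-y}\int_y^x g\dd t,
\qquad
g^+(x):=\lim_{y\downarrow x}\frac1{y-x}\int_x^y g\dd t
\end{equation}
whenever these limits exist. The jump set $J_g$ consists of the points where both exist and $g^-(x)\neq g^+(x)$. We prove the following.

\begin{theorem}\label{thm:main}
Let $f\in L^2(0,1)$ and $0<\alpha_1\leq\alpha_2$. Then $J_{u_{\alpha_2}}\subseteq J_{u_{\alpha_1}}$, and
\[
|u_{\alpha_2}^+(x)-u_{\alpha_2}^-(x)|\leq|u_{\alpha_1}^+(x)-u_{\alpha_1}^-(x)|
\quad\text{for all }x\in J_{u_{\alpha_2}}.
\]
If $f^-(x)$ and $f^+(x)$ exist at every $x\in(0,1)$, then also $J_{u_{\alpha_1}}\subseteq J_f$.
\end{theorem}

For $f\in L^\infty(0,1)$ with both limits at every point, this is the main result of Cristoferi, Ferreira, Fonseca, and Iglesias \cite[Theorem~1.2]{CFFI}. Their proof passes to the equivalent taut string problem. It uses the universal minimality of the string, its stability in $\alpha$, and the monotonicity of its contact sets, followed by a case analysis at the boundary of those sets.

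The shortest earlier route that we know of combines two theorems. One is the semigroup property: $u_{\alpha_2}$ is obtained by denoising $u_{\alpha_1}$ with parameter $\alpha_2-\alpha_1$. The other is the inequality of measures $|Du_\alpha|\leq|Df|$ for $f\in BV(0,1)$. Both are derived from the dual obstacle problem. Briani, Chambolle, Novaga, and Orlandi \cite[Theorem~1, Lemma~3.7, and Corollary~3.9]{BCNO} use a comparison principle and differentiation of measures, while Overgaard \cite[Theorem~2 and Proposition~8]{Ove} uses the bilateral Lewy--Stampacchia inequality. Since $u_{\alpha_1}\in BV(0,1)$, this route already gives the first part of Theorem~\ref{thm:main} for all $f\in L^2(0,1)$. The inclusion in $J_f$ needs a separate argument when $f\notin BV(0,1)$.

The contribution of this note is therefore the proof. It needs no dual problem, no semigroup property, and no estimate between measures, and it obtains all three assertions from the same elementary count.

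\begin{remark}
The proof locates the jumps as well as comparing their sizes. If $u_{\alpha_2}$ jumps upward at $x$, then
\begin{equation}\label{eq:chain}
f^-(x)\leq u_{\alpha_1}^-(x)\leq u_{\alpha_2}^-(x)
<u_{\alpha_2}^+(x)\leq u_{\alpha_1}^+(x)\leq f^+(x),
\end{equation}
where each outer inequality is asserted when the limit of $f$ in it exists. At a downward jump, all the inequalities are reversed.
\end{remark}

\subsection{Strategy of the proof}

In Section~\ref{sect:level}, we show that almost every level set $\{u_\alpha>s\}$ minimizes an energy made of an integral term and a cost $\alpha$ for each endpoint. This fact is well known in every dimension (see \cite{CDPP} for the form used here), and we include its short proof.

In Section~\ref{sect:proof}, we test this minimality by adding or removing one interval. An upward jump at $x$ makes $x$ an endpoint of the level sets that it crosses. Removing from such a set an interval that starts at $x$ deletes this endpoint and creates at most one other. With a short interval, this compares the solution with the input (Proposition~\ref{prop:input}). With a component of $\{u_{\alpha_2}>s\}\setminus\{u_{\alpha_1}>s\}$, which we hand over to $\{u_{\alpha_1}>s\}$, it compares the two solutions (Proposition~\ref{prop:two}).

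The study of jumps through level sets goes back to \cite{CCN}. Exchanging a piece between two minimizers and adding the resulting inequalities is the classical way to compare sets of prescribed curvature; see, for instance, \cite{ACC}. There, the whole set difference is exchanged and the two perimeters have the same weight. Exchanging only the component that starts at the jump is what lets us handle different weights. The signed count \eqref{eq:count} was suggested by the boundary count in the minmax formulas of Chatterjee and Ghoshal \cite{CG} for TV denoising on graphs.

\subsection{Notation and preliminaries}

We write $TV(u):=|Du|((0,1))$, and $P(A):=TV(\one_A)$ for the perimeter of a measurable set $A\subseteq(0,1)$, with $P(A)=+\infty$ if $\one_A\notin BV(0,1)$. Sets that differ by a null set are identified. We use three standard facts \cite[Theorem~3.28, Theorem~3.40, and Proposition~3.52]{AFP}.

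\begin{enumerate}
\item Every $u\in BV(0,1)$ has a bounded representative with left and right limits at every point, and we always work with such a representative. These limits equal $u^-(x)$ and $u^+(x)$ from \eqref{eq:limits}; in \cite{CFFI} they are also written $u^\ell(x)$ and $u^r(x)$.
\item The coarea formula $TV(u)=\int_\R P(\{u>s\})\dd s$ holds for all $u\in BV(0,1)$.
\item We have $P(A)<+\infty$ if and only if $A$ is a finite union of open intervals with disjoint closures, which we call its components. In that case $P(A)=\#\partial A$, where $\partial A$ is the set of their endpoints other than $0$ and $1$.
\end{enumerate}

Let $P(A)<+\infty$, and let $I\subseteq(0,1)$ be an open interval. The symmetric difference satisfies $\one_{A\triangle I}=\one_A+\one_I$ modulo $2$, so $\partial(A\triangle I)=\partial A\mathbin{\triangle}\partial I$. Hence,
\begin{equation}\label{eq:count}
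P(A\triangle I)-P(A)=\#(\partial I\setminus\partial A)-\#(\partial I\cap\partial A).
\end{equation}
In words, each of the at most two points of $\partial I$ contributes $-1$ if it belongs to $\partial A$, and $+1$ otherwise.

\section{The level set problem}\label{sect:level}

From now on, $f\in L^2(0,1)$ is arbitrary.

\begin{problem}[Level sets]\label{prob:level}
Given $\alpha>0$ and the solution $u_\alpha$ of Problem~\ref{prob:rof}, minimize
\[
\alpha P(A)+\int_A(u_\alpha-f)\dd t
\]
among all sets $A\subseteq(0,1)$ of finite perimeter.
\end{problem}

\begin{lemma}\label{lem:level}
Let $\alpha>0$. For almost every $s\in\R$, the set $\{u_\alpha>s\}$ has finite perimeter and solves Problem~\ref{prob:level}.
\end{lemma}

\begin{proof}
Write $u:=u_\alpha$, and set $L(w):=\alpha\,TV(w)+\int_0^1(u-f)w\dd t$ for $w\in BV(0,1)$. The energy in Problem~\ref{prob:level} is then $L(\one_A)$. For $0<\varepsilon<1$, the minimality of $u$ gives
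\begin{align*}
0&\leq\mathcal I_\alpha[u+\varepsilon w]-\mathcal I_\alpha[u]
\leq\varepsilon L(w)+\tfrac12\varepsilon^2\|w\|_{L^2(0,1)}^2,\\
0&\leq\mathcal I_\alpha[u-\varepsilon u]-\mathcal I_\alpha[u]
=-\varepsilon L(u)+\tfrac12\varepsilon^2\|u\|_{L^2(0,1)}^2.
\end{align*}
Dividing by $\varepsilon$ and letting $\varepsilon\to0$, we find that $L\geq0$ and $L(u)=0$. The choices $w=\pm1$ show that $\int_0^1(u-f)\dd t=0$.

For any constant $m\leq\inf u$, we have $u-m=\int_m^\infty\one_{\{u>s\}}\dd s$. The coarea formula and Fubini's theorem thus yield
\[
0=L(u)=L(u-m)=\int_m^\infty L(\one_{\{u>s\}})\dd s,
\]
where almost all the level sets have finite perimeter. Since $L\geq0$ and $m$ can be taken arbitrarily negative, $L(\one_{\{u>s\}})=0=\min L$ for almost every $s\in\R$.
\end{proof}

\section{Proof of the monotonicity, Theorem~\ref{thm:main}}\label{sect:proof}

We first compare a solution with the input.

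\begin{proposition}\label{prop:input}
Let $\alpha>0$ and $x\in(0,1)$. If $u_\alpha^-(x)<u_\alpha^+(x)$ and $f^+(x)$ exists, then $u_\alpha^+(x)\leq f^+(x)$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:level}, there is $s\in(u_\alpha^-(x),u_\alpha^+(x))$ such that $E:=\{u_\alpha>s\}$ solves Problem~\ref{prob:level}. The point $x$ is the left endpoint of a component of $E$. For $y>x$ close to $x$, we therefore have $(x,y)\subseteq E$ and $P(E\setminus(x,y))=P(E)$. The minimality of $E$ gives $\int_x^y(u_\alpha-f)\dd t\leq0$. Divide by $y-x$ and let $y\downarrow x$.
\end{proof}

Next, we compare two solutions.

\begin{proposition}\label{prop:two}
Let $0<\alpha_1\leq\alpha_2$ and $x\in(0,1)$. If $u_{\alpha_2}^-(x)<u_{\alpha_2}^+(x)$, then $u_{\alpha_2}^+(x)\leq u_{\alpha_1}^+(x)$.
\end{proposition}

\begin{proof}
Suppose not. By Lemma~\ref{lem:level}, we can choose $s$ with
\[
\max\{u_{\alpha_2}^-(x),\,u_{\alpha_1}^+(x)\}<s<u_{\alpha_2}^+(x)
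\]
such that $E_i:=\{u_{\alpha_i}>s\}$ solves Problem~\ref{prob:level} with parameter $\alpha_i$, for both $i=1$ and $i=2$. Points just to the right of $x$ lie in $E_2\setminus E_1$, and points just to its left lie outside $E_2$. Hence $x\in\partial E_2$, and $E_2\setminus E_1$ has a component of the form $I=(x,y)$.

We move $I$ from $E_2$ to $E_1$. The perimeters change by
\[
d_1:=P(E_1\cup I)-P(E_1),\qquad d_2:=P(E_2\setminus I)-P(E_2),
\]
and the minimality of $E_1$ and $E_2$ gives
\[
\int_I(f-u_{\alpha_1})\dd t\leq\alpha_1d_1,
\qquad
\int_I(u_{\alpha_2}-f)\dd t\leq\alpha_2d_2.
\]
Adding these, and using $u_{\alpha_1}\leq s<u_{\alpha_2}$ almost everywhere in $I$, we obtain
\begin{equation}\label{eq:sum}
0<\int_I(u_{\alpha_2}-u_{\alpha_1})\dd t
\leq\alpha_1(d_1+d_2)+(\alpha_2-\alpha_1)\,d_2.
\end{equation}

Now we count endpoints using \eqref{eq:count}. Since $I$ is a component of $E_2\setminus E_1$, each point of $\partial I$ belongs to $\partial E_1$ or to $\partial E_2$. It contributes $-1$ to one of $d_1,d_2$ and at most $+1$ to the other, so $d_1+d_2\leq0$. Moreover, $x$ contributes $-1$ to $d_2$ and $\partial I$ has at most one other point, so $d_2\leq0$. The right-hand side of \eqref{eq:sum} is therefore nonpositive, a contradiction.
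\end{proof}

The theorem now follows by symmetry.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a function $g$ on $(0,1)$, set $\tilde g(t):=-g(1-t)$, so that $\tilde g^\pm(1-x)=-g^\mp(x)$. The solution of Problem~\ref{prob:rof} with input $\tilde f$ is $\tilde u_\alpha$, and it jumps upward at $1-x$ exactly when $u_\alpha$ jumps upward at $x$.

Suppose that $u_{\alpha_2}$ jumps upward at $x$. Proposition~\ref{prop:two}, applied to $f$ at $x$ and to $\tilde f$ at $1-x$, gives
\begin{equation}\label{eq:inner}
u_{\alpha_1}^-(x)\leq u_{\alpha_2}^-(x)<u_{\alpha_2}^+(x)\leq u_{\alpha_1}^+(x).
\end{equation}
In the same way, at every upward jump point $x$ of $u_{\alpha_1}$, Proposition~\ref{prop:input} gives
\begin{equation}\label{eq:outer}
f^-(x)\leq u_{\alpha_1}^-(x)<u_{\alpha_1}^+(x)\leq f^+(x),
\end{equation}
each outer inequality holding when the limit of $f$ in it exists. Replacing $f$ by $-f$ replaces $u_\alpha$ by $-u_\alpha$, so the reversed inequalities hold at downward jumps.

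The inclusion $J_{u_{\alpha_2}}\subseteq J_{u_{\alpha_1}}$ and the inequality between the amplitudes follow from \eqref{eq:inner} and its reverse. If $f^\pm$ exist everywhere, the inclusion $J_{u_{\alpha_1}}\subseteq J_f$ follows from \eqref{eq:outer} and its reverse. Together, \eqref{eq:inner} and \eqref{eq:outer} also prove \eqref{eq:chain}.
\end{proof}

\end{document}
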